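# Approximation exponents of norm observable operator models for processes with fading memory

Claude

*Autonomous unpublished manuscript*

## Summary

Zhao and Jaeger introduced *norm observable operator models* (norm-OOMs) and asked how accurately a process can be approximated by one of dimension $m$. We answer this question at the level of exponents for stationary processes whose conditional probabilities are positive and forget the past exponentially fast. The error is the relative entropy per symbol.

Two numbers $0<s<t\leqslant\infty$ are computed from the forgetting rate and the Rényi entropies of the process. Every such process can be approximated with error $m^{-\sigma+o(1)}$, where

- $\sigma=s$ for Markov chains and other unifilar models;
- $\sigma=2s$ for norm-OOMs, *hidden Markov models* (HMMs) and unrestricted OOMs;
- $\sigma=\min\{4s,2t\}$ for *hidden quantum Markov models* (HQMMs).

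After an arbitrarily small random perturbation of any process in the class, all these exponents are almost surely exact. The same holds when the error is measured by the decay rate of Zhao and Jaeger's inner product. Thus avoiding negative probabilities costs nothing in the exponent, while allowing only one operator per symbol does.

## Contents

1 Introduction · 2 An Overview of the Models and Processes · 3 The Approximation Exponents · 4 Constructing the Models · 5 The Lower Bounds · 6 Some Examples · 7 Conclusion and Future Work · A Proofs

## 1 Introduction

Observable operator models (OOMs) describe stochastic processes by products of matrices [9]. They are more expressive than HMMs, but an estimated OOM may assign negative values to some events. Norm-OOMs exclude this by computing probabilities as squared norms [21].

Exact comparisons between these classes are known. Some norm-OOMs have no equivalent HMM [21], and some HMMs have no equivalent norm-OOM [15]. Some OOMs do not even have an equivalent HQMM [5]. Related separations for sequences of fixed length appear in [7]. These results concern specially built processes. A source of data will usually belong to none of the classes, and then two other questions matter:

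(Q1) *How fast does the error of the best $m$-dimensional norm-OOM decrease with $m$?*

(Q2) *How does this rate compare with those of the competing model classes?*

The first is the theoretical problem emphasized at the end of [21]. The second decides whether norm-OOMs give up accuracy in exchange for validity.

Error bounds for Markov approximations are classical [4]. For quantum models there are truncation methods [16, 19] and examples of an accuracy advantage over unifilar models [20]. To our knowledge, matching upper and lower rates over a general class of infinite-memory processes were not known for norm-OOMs, HMMs, OOMs or HQMMs. The nearest analogue is the approximation theory of tensor networks for smooth functions [1]. Here there are further difficulties: one set of operators must serve for all time, it must define a probability law, and its relative entropy error must be quadratic in the neglected terms.

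We answer both questions for positive processes with exponentially fading memory. Section 2 fixes the setting and Section 3 states the result. Section 4 builds the models, and Section 5 shows that their exponents are optimal. Sections 6 and 7 give examples and open problems. The proofs of the auxiliary results are collected in Appendix A.

## 2 An Overview of the Models and Processes

Let $O=\{1,\dots,\ell\}$ with $\ell\geqslant2$. Barred letters denote words, and $P(\bar a)$ is the probability that a process begins with $\bar a$. For $\bar a=a_1\cdots a_n$ we write $\varphi_{\bar a}=\varphi_{a_n}\cdots\varphi_{a_1}$, and similarly for other operators.

### 2.1 Five model classes

An *OOM* of dimension $m$ is a process of the form $Q(\bar a)=\mathbf 1\tau_{\bar a}\boldsymbol w_0$, with real $m\times m$ matrices satisfying $\mathbf 1\sum_a\tau_a=\mathbf 1$. It is an *HMM* if all parameters are nonnegative. An HMM is *unifilar* if the current state and the emitted symbol determine the next state. Markov chains of any order are unifilar.

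A *norm-OOM* is given by
$$Q(\bar a)=\|\varphi_{\bar a}\boldsymbol u_0\|^2,\qquad \textstyle\sum_a\varphi_a^{\mathsf T}\varphi_a=I_m,\qquad\|\boldsymbol u_0\|=1 .$$

An *HQMM* [12] has operators $\varphi_{a,e}$, where $e$ ranges over a finite set $E$ of hidden labels:
$$Q(\bar a)=\textstyle\sum_{\bar e}\|\varphi_{\bar a,\bar e}U\|_F^2,\qquad\sum_{a,e}\varphi_{a,e}^{\mathsf T}\varphi_{a,e}=I_m,\qquad\|U\|_F=1. \tag{2.1}$$
Norm-OOMs are the case where $|E|=1$ and $U$ is a column. One can always take $|E|\leqslant m^2$, because $Q$ depends on the operators only through $\sum_e\operatorname{vec}(\varphi_{a,e})\operatorname{vec}(\varphi_{a,e})^{\mathsf T}$. A complex model is a real model of twice the dimension, so complex parameters change none of the exponents below.

### 2.2 Measuring the error

In the space $\mathcal D$ of [21], the inner product of two processes is the decreasing limit of
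$$\langle P,Q\rangle_N=\textstyle\sum_{\bar a\in O^N}\sqrt{P(\bar a)Q(\bar a)} .$$
This limit is too coarse to grade approximations of an ergodic source.

**Theorem 1** *Let $P$ be stationary and ergodic. If $P$ has no finite-dimensional norm-OOM, then it is orthogonal in $\mathcal D$ to every finite-dimensional norm-OOM.* — Proved in Appendix A.1.

We therefore use two errors per symbol:
$$H(P,Q)=\liminf_{N\to\infty}\frac{-\log\langle P,Q\rangle_N}{N},\qquad D(P\|Q)=\limsup_{N\to\infty}\frac1N\sum_{\bar a\in O^N}P(\bar a)\log\frac{P(\bar a)}{Q(\bar a)} .$$
The second is the loss in expected log-likelihood. Jensen's inequality gives $2H\leqslant D$. We shall bound $D$ from above and $H$ from below.

### 2.3 Processes with fading memory

Fix $\theta=e^{-\lambda}\in(0,1)$.

**Definition 1** *The class $\mathcal G_\theta$ consists of the stationary processes whose conditional probabilities $g(a|x)$, given the infinite past $x$, are positive and satisfy*
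$$|\log g(a|x)-\log g(a|x')|\leqslant C\theta^n \tag{2.2}$$
*for some $C$, whenever $x$ and $x'$ end in the same $n\geqslant0$ symbols.*

These are Gibbs measures of Hölder potentials. We use the following standard facts [3, 17]. Each such kernel $g$ is bounded away from zero and has a unique stationary process $P$. This process satisfies
$$C^{-1}P(\bar a)P(\bar b)\leqslant P(\bar a\bar b)\leqslant CP(\bar a)P(\bar b). \tag{2.3}$$
There is also a $\zeta<1$ such that
$$|\Pr(U\cap U')-\Pr(U)\Pr(U')|\leqslant C\zeta^L\Pr(U)\Pr(U') \tag{2.4}$$
whenever $U$ depends on the symbols up to some time $i$ and $U'$ on those after time $i+L$.

For $0\leqslant q\leqslant1$ put
$$\Lambda(q)=\lim_{n\to\infty}\frac1n\log\sum_{\bar a\in O^n}P(\bar a)^q .$$
This is $1-q$ times the Rényi entropy rate of order $q$. By (2.3) the limit exists, and the sum is within a constant factor of $e^{n\Lambda(q)}$. Since $g$ is bounded away from 0 and 1, the function $\Lambda$ is continuous and decreases strictly from $\log\ell$ to 0.

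## 3 The Approximation Exponents

Define $q_1,q_2\in(0,1)$ and the numbers $s,t$ by
$$\Lambda(q_1)=2\lambda q_1,\qquad\Lambda(q_2)=2\lambda,\qquad s=\frac1{q_1}-1,\qquad t=\frac1{q_2}-1 . \tag{3.1}$$
If $2\lambda\geqslant\log\ell$, there is no such $q_2$ and we put $t=\infty$. In all cases $t>s$. The first equation has the same form as the equation for the quantization dimension of a conformal measure [11].

No lower bound can hold throughout $\mathcal G_\theta$, since the class contains Markov chains. To describe its typical members, take any kernel $g$ as in Definition 1 and any $\kappa>0$. Attach an independent uniform sign $\xi(\bar a)$ to each word, and define a normalized kernel by
$$g^\xi(a|x)\ \propto\ g(a|x)\exp\Big(\kappa\,[a=1]\sum_{n\geqslant1}\theta^n\xi(x_{-n}\cdots x_{-1})\Big). \tag{3.2}$$
Its process $P^\xi$ belongs to $\mathcal G_\theta$. The constants in (2.2) and (2.3) can be chosen independently of $\xi$.

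**Theorem 2** *Assign exponents to the model classes as follows.*

| Models of dimension at most $m$ | Exponent $\sigma$ |
|---|---|
| unifilar HMMs | $s$ |
| norm-OOMs | $2s$ |
| HMMs | $2s$ |
| OOMs | $2s$ |
| HQMMs with at most $m^\beta$ operators per symbol, $0<\beta\leqslant2$ | $\min\{(2+\beta)s,\,2t\}$ |
| all HQMMs | $\min\{4s,\,2t\}$ |

(i) *For every $P\in\mathcal G_\theta$ and each class, $\inf_QD(P\|Q)\leqslant m^{-\sigma+o(1)}$ as $m\to\infty$.*

(ii) *For every $g$ and $\kappa>0$, almost surely and for all the classes at once,*
$$\inf_QD(P^\xi\|Q)=m^{-\sigma+o(1)}\qquad\text{and}\qquad\inf_QH(P^\xi,Q)=m^{-\sigma+o(1)},$$
*where $\sigma$ is computed from $P^\xi$.*

For these typical processes, a norm-OOM of dimension $m$ matches a unifilar model with $m^{2+o(1)}$ states. Unrestricted OOMs have the same exponent as norm-OOMs. Additional operators per symbol raise the exponent until it reaches $4s$ or $2t$.

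## 4 Constructing the Models

This section proves Theorem 2(i). We write $P$ as a short-memory Markov chain multiplied by corrections attached to words. We then delete the corrections that are expensive to store and realize the others by a small automaton.

Fix $P$ and a small $\eta>0$, with $\eta<\min\{1,\lambda/8,s/\lambda\}$. For large $m$ put
$$K=\lceil\eta\log m\rceil,\qquad k=\lceil(4s/\lambda)\log m\rceil,\qquad r=\lceil1/\eta\rceil .$$
Constants $C,c>0$ may depend on $P$ and $\eta$, but not on $m$. The constant in an exponent $O(\eta)$ does not depend on $\eta$. It suffices to obtain error $m^{-\sigma+O(\eta)}$ with dimension $m^{1+O(\eta)}$ and, for HQMMs, with $m^{\beta+O(\eta)}$ labels. We then rescale $m$ and let $\eta\to0$.

### 4.1 From weighted automata to processes

A *weighted automaton* with $d$ states computes a function $F(\bar a)=\boldsymbol c^{\mathsf T}W_{\bar a}\boldsymbol u$ from real $d\times d$ matrices $W_a$. We write $F\cdot F'$ for the concatenation product, whose value at $\bar a$ is $\sum_{\bar a=\bar x\bar y}F(\bar x)F'(\bar y)$. If $F$ vanishes on the empty word, put $F^*=1+F+F\cdot F+\cdots$.

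Under these operations and under sums, the numbers of states add, up to a constant factor. Under pointwise products they multiply. Nonnegative weights stay nonnegative [2]. Let $X$ be the indicator function of the words of length one.

For a positive function $R$ on words, define
$$\Delta(R)=\limsup_N\frac1N\log\sum_{\bar a\in O^N}R(\bar a)+\limsup_N\frac1N\sum_{\bar a\in O^N}P(\bar a)\log\frac{P(\bar a)}{R(\bar a)} .$$
The next lemma lets us postpone normalization.

**Lemma 1** *Let $\epsilon>0$. In each case below there is a model $Q$ with $D(P\|Q)\leqslant\Delta(R)+\epsilon$.*

(a) *If $R(\bar a)=\sum_{\bar e}F(\bar a,\bar e)^2$ for a $d$-state automaton over $O\times E$, then $Q$ can be an HQMM with labels $E$ and dimension at most $2d$. When $|E|=1$, it can be a norm-OOM.*

(b) *If $R$ has a $d$-state automaton with nonnegative weights, then $Q$ can be an HMM with at most $d+1$ states.*

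— Proved in Appendix A.2.

### 4.2 Expanding and truncating the process

Let $g_n$ be the kernel obtained from $g$ by replacing all but the last $n$ past symbols by 1. Put
$$P_K(a_1\cdots a_N)=\textstyle\prod_ig_K(a_i|\cdots11a_1\cdots a_{i-1}).$$
Both $P_K$ and $\sqrt{P_K}$ have deterministic automata with $\ell^K=m^{O(\eta)}$ states. The following is an instance of the polymer expansion of statistical mechanics [6].

**Lemma 2** *For $\nu\in\{1,2\}$ and large $m$, there is a function $V$ that vanishes on words of length at most $K$ and satisfies*
$$|V(\bar a)|\leqslant(\theta e^{2\eta})^{|\bar a|},$$
*such that $Z=(X+V)^*$ is positive and $C^{-1}P(\bar a)\leqslant P_K(\bar a)Z(\bar a)^\nu\leqslant CP(\bar a)$ for all $\bar a$.* — Proved in Appendix A.3.

Any collection of the corrections $V(\bar a)$ may be deleted. The cost is quadratic in their size and is weighted by their probability.

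**Lemma 3** *Let $m$ be large and let $\mathcal W$ be any set of words. Put $\tilde Z=(X+V1_{\mathcal W})^*$ and $R(\bar a)=P_K(\bar a)\tilde Z(\bar a)^\nu$. Then $\tilde Z>0$ and*
$$\Delta(R)\leqslant C(\log m)^8\sum_{\bar a\notin\mathcal W,\ |\bar a|>K}P(\bar a)(\theta e^{3\eta})^{2|\bar a|}+Ce^{-c(\log m)^2}.$$
— Proved in Appendix A.4.

### 4.3 Choosing the words to keep

For $K<n\leqslant k$, cut the words of length $n$ into $r$ consecutive chunks of nearly equal length. Classify each chunk $\bar x$ by $\lfloor-\log P(\bar x)\rfloor$. This partitions $O^n$ into product sets $B=A_1\times\cdots\times A_r$, which we call *boxes*. The total number of boxes is $b\leqslant k(Ck)^r=m^{o(1)}$.

Consider a box of length $n$ with $M$ elements, and let $p=\max_BP$. By (2.3), $P\geqslant cp$ on $B$. Hence $Mp^q\leqslant Ce^{n\Lambda(q)}$. Substituting $q_1$ and $q_2$ gives
$$P(B)\theta^{2n}\leqslant CM^{-s},\qquad P(B)\theta^{2n}\leqslant C(M\theta^{2n})^{-t}. \tag{4.1}$$
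The second inequality is needed only when $t<\infty$. Otherwise $M\theta^{2n}\leqslant1$ for every box.

Take $\beta=0$ for norm-OOMs and HMMs. We keep a box if
$$M\leqslant m^{2+\beta}\qquad\text{and}\qquad M\theta^{2n}\leqslant m^2, \tag{4.2}$$
and let $\mathcal W$ be the union of the kept boxes. Put $\sigma=\min\{(2+\beta)s,2t\}$, which is $2s$ when $\beta=0$.

By (4.1), each discarded box contributes at most $Ce^{6\eta k}m^{-\sigma}$ to the sum in Lemma 3. The words longer than $k$ contribute at most $C\theta^k\leqslant Cm^{-4s}$. Therefore
$$\Delta(R)\leqslant m^{-\sigma+O(\eta)}. \tag{4.3}$$

It remains to represent $R$. As for tensor trains [1], an automaton only has to store half of a word at a time.

**Lemma 4** *Let $B$ be a box with $M$ elements, and let $0\leqslant\chi\leqslant1$. Suppose that each $A_i$ is mapped to a set of at most $2|A_i|^\chi$ codes. Then any function that vanishes outside $B$, and depends on $B$ only through the codes, has an automaton with $m^{O(\eta)}M^{\chi/2}$ states. The weights are nonnegative if the function is. The function may also depend on one hidden label, read at a position determined by $B$ alone.* — Proved in Appendix A.5.

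### 4.4 Norm-OOMs

Take $\nu=2$. Every kept box has $M\leqslant m^2$. By Lemma 4 with $\chi=1$, the function $V1_{\mathcal W}$ has an automaton with $m^{1+O(\eta)}$ states. The same then holds for $\tilde Z$ and for the pointwise product $F=\sqrt{P_K}\,\tilde Z$. Since $R(\bar a)=F(\bar a)^2$, Lemma 1(a) and (4.3) give the exponent $2s$.

### 4.5 HMMs and OOMs

Take $\nu=1$. The corrections may be negative, so we transfer some positive weight from $X$ to each of them. Rearrangements of this kind are familiar from Soittola's theorem on positive rational series [2]. Put
$$\rho=1-\frac1k,\qquad\gamma=\frac1{3kb},\qquad S=(\rho X)^*.$$
For large $m$ we have $|V|\leqslant(\theta e^{2\eta})^K\leqslant\gamma$. With $B$ ranging over the kept boxes, and $n_B$ the length of $B$, define
$$G_B=(\gamma+V)1_B+\gamma1_{O^{n_B}\setminus B},\qquad T=\frac1kS\cdot X-\gamma\sum_BS\cdot1_{O^{n_B}} .$$
Apply the identity $(F+F')^*=(F^*\cdot F')^*\cdot F^*$ with $F=\rho X$ and $F'=X/k+V1_{\mathcal W}$. It yields
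$$\tilde Z=\Big(S\cdot\sum_BG_B+T\Big)^*\cdot S. \tag{4.4}$$

Every piece of this expression is nonnegative. Indeed, $T$ vanishes on the empty word, and its value on a word of length $N\geqslant1$ is at least
$$\rho^{N-1}(1/k-\gamma b\rho^{1-k})\geqslant0,$$
because $\rho^{1-k}<3$.

The function $T$ depends only on $N$ and is geometric for $N\geqslant k$. Membership in a box can be checked one chunk at a time. Thus $S$, $T$ and $\gamma1_{O^{n_B}\setminus B}$ have deterministic nonnegative automata with $m^{O(\eta)}$ states.

For $\beta=0$, Lemma 4 gives nonnegative automata with $m^{1+O(\eta)}$ states for the pieces $(\gamma+V)1_B$. Now Lemma 1(b) and (4.3) give the exponent $2s$ for HMMs, and hence for OOMs.

### 4.6 Several operators per symbol

Let $0<\beta\leqslant2$, and again use $\nu=1$ and (4.4). A kept box may now have far more than $m^2$ elements. We obtain its correction as the interference term between two branches, each of which stores only part of the word.

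Put $Y=2^re^{4\eta k}\gamma^{-2}=m^{O(\eta)}$. For a kept box choose $\chi$ with
$$M^\chi=\max\{1,\,M/(m^2Y)\},$$
taking $\chi=0$ if the maximum is 1. Since $M\leqslant m^4$, we have $\chi\leqslant1/2$.

Embed each $A_i$ in a product $\mathcal X_i\times\mathcal Y_i$ with factors of sizes $\lceil|A_i|^\chi\rceil$ and $\lceil|A_i|^{1-\chi}\rceil$. A word of $B$ then becomes a pair $(x,y)$ in $\mathcal X\times\mathcal Y$, where $\mathcal X=\prod_i\mathcal X_i$ and $\mathcal Y=\prod_i\mathcal Y_i$. Set $V(x,y)=0$ on unused pairs. For every $y$,
$$\sum_{x\in\mathcal X}V(x,y)^2/\gamma^2\leqslant1 .$$
For $\chi=0$ this follows from $|V|\leqslant\gamma$. Otherwise the sum is at most $M^\chi Y\theta^{2n}=M\theta^{2n}/m^2$, and (4.2) applies.

Adding one coordinate, complete $(V(x,y)/\gamma)_{x\in\mathcal X}$ to a unit vector $\boldsymbol v_y$. Let $\boldsymbol e_x$ be the coordinate vector of $x$. Then
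$$\gamma+V(x,y)=\frac\gamma2\,\|\boldsymbol e_x+\boldsymbol v_y\|^2. \tag{4.5}$$
Use the coordinate index as the hidden label. The first summand in (4.5) depends only on $x$ and the second only on $y$. Applying Lemma 4 to each and adding the automata gives
$$(\gamma+V)1_B=\textstyle\sum_{\bar e}F_B(\,\cdot\,,\bar e)^2 .$$
Here $F_B$ has $m^{O(\eta)}M^{(1-\chi)/2}\leqslant m^{1+O(\eta)}$ states. It uses at most $|\mathcal X|+2\leqslant2^rm^\beta+2$ labels, including a blank for the other positions.

In (4.4), replace these pieces by $F_B$, and replace the deterministic pieces by their pointwise square roots. Extend each label so that it names the piece containing its symbol and marks whether the symbol starts that piece. A labelled word then has at most one decomposition into pieces. The resulting automaton $F$ therefore satisfies $\sum_{\bar e}F(\bar a,\bar e)^2=\tilde Z(\bar a)$. It has $m^{1+O(\eta)}$ states and $m^{\beta+O(\eta)}$ labels. Multiplying by $\sqrt{P_K}$ and using Lemma 1(a) and (4.3) gives the HQMM exponents.

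### 4.7 Unifilar models

Here a context tree [14] suffices. For $0<\epsilon<1$ let
$$\mathcal T=\{\bar a:P(\bar a)\theta^{2|\bar a|}\geqslant\epsilon\}.$$
If $q_1<q<1$, then $\sum_{\bar a}(P(\bar a)\theta^{2|\bar a|})^q<\infty$. Hence $|\mathcal T|\leqslant C\epsilon^{-q}$.

The set $\mathcal T$ is closed under prefixes and suffixes. So the longest suffix $\bar x\in\mathcal T$ of the observed word can be updated deterministically, and we take it as the state. In this state, emit according to $g(\cdot|\cdots11\bar x)$. By (2.2), the conditional relative entropy is at most $C\theta^{2|\bar x|}$.

After a bounded initial period, the observed word ends in some $a\bar x\notin\mathcal T$. Thus
$$D(P\|Q)\leqslant C\sum_{\bar x\in\mathcal T,\ a\bar x\notin\mathcal T}P(a\bar x)\theta^{2|\bar x|}\leqslant C\epsilon^{1-q}.$$
Letting $q\downarrow q_1$ gives the exponent $s$. This completes the proof of Theorem 2(i).

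## 5 The Lower Bounds

An accurate model of $P^\xi$ must reveal many of the signs $\xi$. To bound how many it can reveal, define the *capacity at length $n$* of an $m$-dimensional model by
$$\operatorname{cap}_n=\begin{cases}m&\text{for a unifilar HMM},\\ m^2&\text{for an OOM, HMM or norm-OOM},\\ m^2\min\{|E|,\theta^{-2n}\}&\text{for an HQMM}.\end{cases}$$

**Lemma 5** *There is a $c>0$, depending only on $g$, $\theta$ and $\kappa$, for which the following holds almost surely. Let $h\geqslant1$ and let $A\subseteq O^h$ have at least two elements. For all sufficiently large $j$, put $n=hj$ and $M=|A|^j$, and let $p\leqslant\min_{\bar a\in A^j}P^\xi(\bar a)$. Then every model $Q$ with $\operatorname{cap}_n\leqslant M/n^4$ satisfies*
$$H(P^\xi,Q)\geqslant cMp\,\theta^{2n}/n .$$
— Proved in Appendix A.6.

Fix $\xi$ for which this holds, and write $P=P^\xi$. Let $q$ be $q_1$ or $q_2$, and let $\eta>0$ be small.

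Split $O^h$ into the $O(h)$ level sets of $\lfloor-\log P\rfloor$. Let $A$ be the level set contributing most to $\sum P(\bar a)^q$. Put $p=(C^{-1}\min_AP)^j$, with $C$ from (2.3). Then $P\geqslant p$ on $A^j$. If $h$ is large enough,
$$Mp^q\geqslant e^{n(\Lambda(q)-\eta)}\qquad\text{for all }j. \tag{5.1}$$
Also $p\leqslant e^{-c_0n}$, where $c_0>0$ does not depend on $\eta$.

**The case $q=q_1$.** By (5.1), $M$ grows exponentially in $n$, at a rate bounded below independently of $\eta$. Moreover,
$$Mp\,\theta^{2n}\geqslant M^{-s}e^{-\eta n/q_1}.$$
Suppose that the class has capacity at most $m^u$. Choose the least $j$ with $M\geqslant n^4m^u$. Then $n=O(\log m)$ and $M=m^{u+o(1)}$, so Lemma 5 gives $H\geqslant m^{-us-O(\eta)}$. The choices $u=1$, $2$ and $2+\beta$ give the exponents $s$, $2s$ and $(2+\beta)s$.

**The case $q=q_2$, when $t<\infty$.** Now (5.1) gives $M\theta^{2n}\geqslant e^{n(c_0q_2-\eta)}$ and
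$$Mp\,\theta^{2n}\geqslant(M\theta^{2n})^{-t}e^{-\eta n/q_2}.$$
Choose the least $j$ with $M\theta^{2n}\geqslant n^4m^2$. Then $n=O(\log m)$ and $M\theta^{2n}=m^{2+o(1)}$. Lemma 5 gives $H\geqslant m^{-2t-O(\eta)}$ for every HQMM of dimension at most $m$.

Let $\eta\to0$. Together with $2H\leqslant D$ and part (i), this proves Theorem 2(ii).

## 6 Some Examples

**The hardest processes.** Put $\alpha=\lambda/\log\ell$. We always have $\Lambda(q)\leqslant(1-q)\log\ell$, with equality for independent uniform symbols. The perturbation (3.2) changes $\Lambda$ by $O(\kappa)$. Hence the infimum of the attainable exponent over $\mathcal G_\theta$ is

| Unifilar HMMs | Norm-OOMs, HMMs, OOMs | HQMMs, $\alpha\leqslant1/4$ | HQMMs, $\alpha\geqslant1/4$ |
|---|---|---|---|
| $2\alpha$ | $4\alpha$ | $4\alpha/(1-2\alpha)$ | $8\alpha$ |

The transition at $\alpha=1/4$ reflects the two conditions in (4.2). When memory fades quickly, the corrections are small and an HQMM can use essentially all of its $m^4$ parameters. When memory fades slowly, the corrections are too large for this.

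**Perturbed coins.** Take $\ell=2$ and $\theta=0.9$, and let $\kappa\to0$. For a fair coin, the exponents of unifilar models, norm-OOMs and HQMMs tend to about $0.30$, $0.61$ and $0.87$. For a coin with probabilities $0.9$ and $0.1$, we have $\Lambda(q)=\log(0.9^q+0.1^q)$. The exponents then tend to about $0.51$, $1.02$ and $1.72$.

## 7 Conclusion and Future Work

For positive stationary processes with exponentially fading memory, norm-OOMs attain the error $m^{-2s+o(1)}$. This is exact for almost every perturbation of the form (3.2). The exponent equals that of unrestricted OOMs, so the guarantee of nonnegative probabilities is free at this scale. It also equals that of HMMs, and it is strictly below that of HQMMs.

The gain over unifilar models is a gain in state dimension. In terms of the number $N$ of parameters, unifilar models, HMMs, OOMs and norm-OOMs all have error $N^{-s+o(1)}$.

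We have not determined the factors $m^{o(1)}$, and we have not treated kernels with zeros or with subexponential forgetting. The constructions also use knowledge of $P$. Whether the likelihood iteration of [21] finds models of this accuracy from data remains open.

## A Proofs

### A.1 Proof of Theorem 1

Let $Q$ be an $m$-dimensional norm-OOM with $\lim_N\langle P,Q\rangle_N>0$. Then $P$ and $Q$ are not mutually singular.

Let $\boldsymbol u_i$ be the normalized state of $Q$ after $i$ symbols, and put $\varrho_N=N^{-1}\sum_{i<N}\boldsymbol u_i\boldsymbol u_i^{\mathsf T}$. Fix a word $\bar a$. Its frequency among the first $N$ starting positions differs from $\operatorname{tr}(\varphi_{\bar a}\varrho_N\varphi_{\bar a}^{\mathsf T})$ by $o(1)$, $Q$-almost surely. This follows from the strong law for bounded martingale differences, applied to each residue class modulo $|\bar a|$. The same frequency tends to $P(\bar a)$, $P$-almost surely.

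Since the measures are not singular, some path has both properties for every $\bar a$. Let $\varrho$ be a limit point of $\varrho_N$ along that path. Then $P(\bar a)=\|\varphi_{\bar a}\varrho^{1/2}\|_F^2$. Left multiplication by the $\varphi_a$, with initial state $\varrho^{1/2}$, is thus a norm-OOM of $P$ of dimension $m^2$.

### A.2 Proof of Lemma 1

Take $\mu>\limsup_N(\sum_{\bar a\in O^N}R(\bar a))^{1/N}$. It suffices to construct $Q$ with $Q(\bar a)\geqslant c\mu^{-|\bar a|}R(\bar a)$, where $c>0$ does not depend on $\bar a$.

(a) Write $z=(a,e)$ and $F(\bar z)=\boldsymbol c^{\mathsf T}W_{\bar z}\boldsymbol u$. Restrict to the span of the vectors $W_{\bar z}\boldsymbol u$. The quadratic form
$$\|\boldsymbol x\|_\mu^2=\textstyle\sum_{\bar z}\mu^{-|\bar z|}(\boldsymbol c^{\mathsf T}W_{\bar z}\boldsymbol x)^2$$
is finite on these vectors, by the choice of $\mu$, and hence on their span. It satisfies
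$$\|\boldsymbol x\|_\mu^2=(\boldsymbol c^{\mathsf T}\boldsymbol x)^2+\mu^{-1}\textstyle\sum_z\|W_z\boldsymbol x\|_\mu^2 .$$
Its null space is therefore invariant. On the Euclidean quotient, the operators $\phi_z=W_z/\sqrt\mu$ obey $\sum_z\phi_z^{\mathsf T}\phi_z\preceq I$ and $\|\phi_{\bar z}\boldsymbol u\|_\mu^2\geqslant\mu^{-|\bar z|}F(\bar z)^2$.

Let $J=(I-\sum_z\phi_z^{\mathsf T}\phi_z)^{1/2}$. Choose two orthonormal vectors $(v_z)$ and $(v'_z)$ in $\mathbb R^{O\times E}$. On two copies of the quotient define
$$\varphi_z(\boldsymbol x,\boldsymbol y)=(\phi_z\boldsymbol x,\ v_zJ\boldsymbol x+v'_z\boldsymbol y).$$
Then $\sum_z\varphi_z^{\mathsf T}\varphi_z=I$. Start from $(\boldsymbol u,0)/\|\boldsymbol u\|_\mu$. The first component alone gives the required lower bound.

(b) Delete the states that lie on no path of positive weight. For a remaining state $i$, let $h_i$ be the total weight of the paths from $i$ to termination, discounted by $\mu^{-1}$ per symbol. Then $0<h_i<\infty$. Multiply the weight of each transition $i\to j$ by $h_j/(\mu h_i)$. The outgoing weights now sum to at most 1. Send the deficit to an absorbing state. Multiply the initial weights by $h_i$ and normalize them. The resulting HMM satisfies the required bound.

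### A.3 Proof of Lemma 2

By (2.2), $P(\bar a)$ is within a constant factor of $\prod_ig(a_i|\cdots11a_1\cdots a_{i-1})$. Telescope each factor through the ratios $g_n/g_{n-1}$ with $K<n<i$. The product becomes $P_K(\bar a)Z(\bar a)^\nu$, where
$$Z(\bar a)=\prod_I\big(1+f(\bar a_I)\big).$$
Here $I$ runs over the intervals of positions with $|I|\geqslant K+2$. On a word of length $n+1$ we have put $1+f=(g_n/g_{n-1})^{1/\nu}$. By (2.2), $|f(\bar a_I)|\leqslant C\theta^{|I|}$.

Expand the product as a sum over families of intervals. Split each family into its connected components under intersection. The unions of the components are disjoint intervals. Thus $Z=(X+V)^*$, where $V(\bar a)$ is the sum of $\prod_If(\bar a_I)$ over the nonempty connected families that cover all of $\bar a$.

If $|\bar a|=n$, such a family has total length at least $n$. Since $\theta e^\eta<1$,
$$|V(\bar a)|\leqslant(\theta e^\eta)^n\prod_I\big(1+Ce^{-\eta|I|}\big)\leqslant(\theta e^\eta)^n\exp\Big(Cn\sum_{j>K}e^{-\eta j}\Big).$$
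For large $K$, the last factor is at most $e^{\eta n}$.

### A.4 Proof of Lemma 3

*Stability.* Consider any recursion
$$z_0=1,\qquad z_i=z_{i-1}+\sum_{K<n\leqslant i}v_{i,n}z_{i-n},\qquad|v_{i,n}|\leqslant(\theta e^{2\eta})^n .$$
The values of $Z$, or of $\tilde Z$, on the prefixes of a word satisfy such a recursion. For large $m$,
$$\textstyle\sum_{n>K}n(\theta e^{4\eta})^n\leqslant\eta/8. \tag{A.1}$$
In terms of $u_i=\log(z_i/z_{i-1})$, the recursion reads
$$u_i=\log\Big(1+\sum_nv_{i,n}e^{-u_{i-1}-\cdots-u_{i-n+1}}\Big).$$
By induction and (A.1), the inner sum has modulus at most $\eta/8$. Hence $z_i>0$ and $|u_i|\leqslant\eta$.

For a second recursion with coefficients $v'_{i,n}$, put $d_i=\sum_n|v_{i,n}-v'_{i,n}|e^{\eta n}$. The mean value theorem gives
$$|u_i-u'_i|\leqslant2d_i+2\sum_{K<n\leqslant i}(\theta e^{3\eta})^n\sum_{j=1}^{n-1}|u_{i-j}-u'_{i-j}|.$$
Another induction using (A.1) yields
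$$|u_i-u'_i|\leqslant4\max_{j\leqslant i}e^{-\eta(i-j)}d_j. \tag{A.2}$$

*Localization.* Put $L=\lceil(\log m)^2\rceil$. For $i\geqslant L$, delete all coefficients whose interval starts at or before position $i-L$. Then $u'_i$ is the value computed from the last $L$ symbols alone. Also $d_j\leqslant Ce^{-\eta(j-i+L)}$, so (A.2) gives $|u_i-u'_i|\leqslant Ce^{-\eta L}$.

For $\bar x\in O^L$, let $\psi(\bar x)$ be the value of $u_L$ for $\tilde Z$ minus its value for $Z$. By Lemma 2, uniformly over $\bar a\in O^N$,
$$\log\frac{R(\bar a)}{P(\bar a)}=\nu\sum_{i=L}^N\psi_i+O(L+Ne^{-\eta L}),\qquad\psi_i=\psi(a_{i-L+1}\cdots a_i). \tag{A.3}$$

By (A.2), $|\psi(\bar x)|\leqslant4\sum_I(\theta e^{3\eta})^{|I|}$, where the sum is over intervals with $|I|>K$ and $\bar x_I\notin\mathcal W$. There are at most $L^2$ intervals. Thus $8L\sup|\psi|\leqslant1$ for large $m$. Cauchy–Schwarz and stationarity give
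$$\mathbb E_P\psi^2\leqslant16L^3\sum_{\bar a\notin\mathcal W,\ |\bar a|>K}P(\bar a)(\theta e^{3\eta})^{2|\bar a|}. \tag{A.4}$$

*Cancellation of the mean.* Insert (A.3) into $\Delta(R)$. The mean of $\psi$ cancels between the two terms, leaving
$$\Delta(R)\leqslant\limsup_N\frac1N\log\mathbb E_P\exp\Big(\nu\sum_i(\psi_i-\mathbb E_P\psi)\Big)+Ce^{-\eta L}.$$
Split the indices into residue classes modulo $2L$ and apply Hölder's inequality. Within one class the windows are separated by $L$ symbols. By (2.4), and since $e^y\leqslant1+y+y^2$ for $|y|\leqslant1$, the expectation is at most
$$\big[(1+C\zeta^L)(1+16L^2\,\mathbb E_P\psi^2)\big]^{N/(2L)+1}.$$
Hence $\Delta(R)\leqslant8L\,\mathbb E_P\psi^2+C\zeta^L+Ce^{-\eta L}$. Now apply (A.4).

### A.5 Proof of Lemma 4

A chunk has at most $\ell^{\eta k+1}=m^{O(\eta)}$ possible values. Place a cut after the last chunk $j$ for which $\prod_{i\leqslant j}|A_i|\leqslant\sqrt M$, allowing $j=0$. Then $\prod_{i>j}|A_i|\leqslant m^{O(\eta)}\sqrt M$. So there are at most $m^{O(\eta)}M^{\chi/2}$ code sequences on either side of the cut.

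The automaton always stores its position and the part of the current chunk already read. It rejects a chunk outside the corresponding $A_i$. Before the cut, it also stores the codes of the completed chunks.

At the cut it branches over all code sequences for the remaining chunks. Each branch receives the corresponding function value as its weight, and the earlier codes are forgotten. The automaton then checks the guessed codes as it reads the remaining chunks. All other weights are 0 or 1.

Exactly one guess survives on a word of $B$, and none survives on any other word. The branching is merged with the transition on a symbol adjacent to the cut. Its weight may therefore depend on a hidden label read with that symbol.

### A.6 Proof of Lemma 5

There are countably many sets $A$, so we may fix one. Write $P=P^\xi$, $B=A^j$ and $\delta=\kappa\theta^n$, and assume $\delta\leqslant1$. Condition on all signs except those attached to words in $B$.

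*Reading the signs.* For $\bar a\in B$, equation (3.2) gives
$$\log\frac{g^\xi(1|\cdots11\bar a)}{g^\xi(2|\cdots11\bar a)}=\omega_{\bar a}+\delta\xi(\bar a),$$
where $\omega_{\bar a}$ is fixed by the conditioning. Let $\bar e$ be a word consisting of $J$ ones. By (2.2), we can choose the constant $J$ so that this log-ratio varies by at most $\delta/4$ over all pasts ending in $\bar e\bar a$.

Put $L=n+J+1$, and call $\bar e\bar a1$ and $\bar e\bar a2$ the *test words* of $\bar a$. For every finite history $\bar x$,
$$\Big|\log\frac{P(\bar e\bar a1|\bar x)}{P(\bar e\bar a2|\bar x)}-\omega_{\bar a}-\delta\xi(\bar a)\Big|\leqslant\frac\delta4 .$$
By (2.3), both probabilities are at least $cp$. If a function $F$ on $O^L$ approximates both with relative error at most $\delta/8$, then
$$\xi(\bar a)=\operatorname{sgn}\big(F(\bar e\bar a1)-e^{\omega_{\bar a}}F(\bar e\bar a2)\big). \tag{A.5}$$

Suppose that a model $Q$ with $\operatorname{cap}_n\leqslant M/n^4$, and a history $\bar x$ with $Q(\bar x)>0$, satisfy
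$$\sum_{\bar v\in O^L}\Big(\sqrt{P(\bar v|\bar x)}-\sqrt{Q(\bar v|\bar x)}\Big)^2<c_1Mp\delta^2. \tag{A.6}$$
A test word with relative error above $\delta/32$ contributes at least $cp(\delta/100)^2$ to this sum. If $c_1$ is small enough, there are at most $M/20$ such test words.

*Reducing the number of parameters.* The conditional law $Q(\cdot|\bar x)$ is given by the same operators with another initial state. On $O^L$ its values are polynomials of degree at most $2L+2$ in the parameters. There are $O(\operatorname{cap}_n)$ parameters, with two qualifications. For a unifilar model we must first choose one of at most $m^{\ell m}$ transition graphs. For an HQMM with $|E|>\theta^{-2n}$ we must first reduce the number of labels. In all other cases put $F=Q(\cdot|\bar x)$, and do the same for unifilar models.

To reduce the labels we use a Gaussian projection, in the spirit of [10, 13]. At position $i\leqslant L$, replace the operators in (2.1) by
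$$\varphi^{(i)}_{a,f}=d^{-1/2}\sum_{e\in E}\Gamma_{i,f,e}\,\varphi_{a,e},\qquad f=1,\dots,d,$$
where the $\Gamma_{i,f,e}$ are independent standard Gaussians. Let $F$ be the resulting function on $O^L$.

For fixed $\bar v$, the value $Q(\bar v|\bar x)$ is the squared norm of a tensor with $L$ label indices. Flatten such a tensor along one index into a matrix $W$. Projecting that index preserves the squared norm in expectation, with variance $2\|WW^{\mathsf T}\|_F^2/d\leqslant2\|W\|_F^4/d$. Projecting the indices in turn gives
$$\mathbb EF(\bar v)=Q(\bar v|\bar x),\qquad\mathbb EF(\bar v)^2\leqslant(1+2/d)^LQ(\bar v|\bar x)^2 .$$
Take $d=\lceil CL/\delta^2\rceil$ with $C$ large. By Chebyshev's inequality, some choice of the Gaussians has relative error at most $\delta/32$ on all but $M/20$ test words. This $F$ is a polynomial of degree at most $2L+2$ in the entries of the new operators and of $U$. We may take $U$ to be $m\times m$, so there are $O(Ldm^2)=O(n^2\operatorname{cap}_n)$ variables.

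In every case, (A.5) now holds for at least $0.9M$ words of $B$, and $F$ belongs to a polynomial family with $O(M/n^2)$ variables.

*Counting sign patterns.* We use Warren's theorem [18] in the form given in [8]: $M$ real polynomials of degree at most $d'$ in $N'\leqslant M$ variables take at most $(8ed'M/N')^{N'}$ sign patterns in $\{-1,0,1\}^M$.

Since $\log M=O(n)$, each family produces $\exp(O(M/n))$ patterns on the right of (A.5). The same bound holds after summing over all admissible dimensions, label counts and unifilar graphs. This collection of patterns does not depend on the signs attached to $B$.

By Hoeffding's inequality, a fixed pattern agrees with those signs in at least $0.9M$ places with probability at most $e^{-0.32M}$. So the probability that any pattern does is at most $e^{-M/4}$ for large $j$. By the Borel–Cantelli lemma, almost surely (A.6) fails for all large $j$, for every admissible model and every history.

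*Passing to the rate.* When (A.6) fails for every history, each conditional inner product on $O^L$ is at most $1-c_1Mp\delta^2/2$. Hence
$$\langle P,Q\rangle_{N+L}\leqslant(1-c_1Mp\delta^2/2)\,\langle P,Q\rangle_N\qquad\text{for all }N.$$
It follows that $H(P,Q)\geqslant c_1Mp\delta^2/(2L)\geqslant cMp\,\theta^{2n}/n$.
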